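# Closed-Loop Competition for Liquidity with Exponential Utility: Linear Equilibria and Their Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ traders with exponential utility and arbitrary risk aversions, who follow common Gaussian signals in several assets and share a linear temporary price impact. On every finite horizon and for all parameter values, the game has exactly one Markov perfect equilibrium in linear feedback strategies. We identify its mean-field limit and prove convergence, although all noise is common. Let $\varepsilon$ be the largest share of the aggregate risk tolerance held by one trader. If initial positions are proportional to risk tolerances, the errors in the aggregate trading rate and in welfare are $O(\sqrt\varepsilon)$, uniformly over populations with a given aggregate risk tolerance. This rate is optimal. For mean-reverting signals and price risk that the signals do not span, we also obtain a stationary linear equilibrium on the infinite horizon, under the customary transversality condition.

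**Mathematics Subject Classification:** 91A15, 91A16, 91G10, 93E20

**JEL Classification:** C73, G11, G12

**Keywords:** price impact, exponential utility, closed-loop equilibrium, mean-field limit, common noise

## 1 Introduction

Investors who follow the same signals also draw on the same liquidity. For a single investor, the trade-off between predictable returns and price impact is well understood (Gârleanu and Pedersen, 2016). Games among several such investors have mostly been solved for *open-loop* equilibria, in which nobody reacts to a deviation (Drapeau et al., 2020; Evangelista and Thamsten, 2020; Neuman and Voß, 2021).

Micheli, Muhle-Karbe and Neuman (2021) study *closed-loop* equilibria, in which trading rules respond to the positions of competitors. They construct a stationary equilibrium for identical agents, one asset, one signal and small price impact, with risk modeled by a running inventory cost. They point out two open problems.

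The first is existence for exponential utility, for which the inventory cost is a proxy. The single-agent problem is solved by Muhle-Karbe, Sefton and Shi (2021). Price-impact games with exponential utility have been solved when the equilibrium trades are deterministic (Schied and Zhang, 2017; Luo and Schied, 2018; Chen et al., 2019). With a random signal, the competitors' trades are themselves a source of risk, whose size is determined in equilibrium.

The second problem is to formulate the many-player limit and prove convergence when there is only common noise.

In this paper, we solve both problems for linear feedback equilibria on an arbitrary finite horizon. We allow any number of assets and signals, any correlations, any level of price impact and any risk aversions. The error bound is non-asymptotic and has the optimal order. We also solve the algebraic system of the infinite-horizon game, assuming mean-reverting signals and unspanned price risk. We make no claim about nonlinear equilibria, or about uniqueness and convergence on the infinite horizon.

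The general convergence theorems for closed-loop equilibria of Lacker (2018), Lacker and Le Flem (2023) and Djete (2021) rely on idiosyncratic noise. Jackson and Mészáros (2025), building on Cirant, Jackson and Redaelli (2025), obtain rates for games with interaction through the controls. They assume monotonicity, idiosyncratic noise and uniformly convex control costs. Here deviations are observed perfectly, and each agent's own price impact vanishes in the limit. The closest result that we know for a trading game is due to Fiechtner and Blanchet (2026), who construct closed-loop equilibria in a model of index reconstitution and prove their mean-field convergence. To our knowledge, the treatment of exponential utility with random signals is new, as is a sharp bound that is uniform over heterogeneous populations.

The proofs rest on a welfare inequality. Each agent can stop trading, and the agents together pay the whole impact cost. These two facts bound all value functions, which gives existence. They also bound the response of the aggregate position to all individual positions at once, so that few agents can have much influence on the crowd. This estimate does the work usually done by idiosyncratic noise.

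Several ingredients are classical. We use the correspondence of Jacobson (1973) between exponential criteria and deterministic zero-sum games, and the risk-sharing rule of Wilson (1968). Coupled Riccati equations are bounded through sums of their solutions in Freiling, Jank and Abou-Kandil (1996). The principle that few players are influential appears, for games with noise, in Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000).

Section 2 describes the game and Section 3 states the results. Section 4 compares them with the inventory-cost and open-loop models. Section 5 derives the equilibrium equations, and Section 6 contains the main proofs. Two further proofs are in the appendix.

## 2 Model

### 2.1 Financial Market

Fix $T>0$ and a multidimensional Brownian motion $W$ with its augmented filtration. There is a safe asset with price one. The signals $Z\in\mathbb R^m$ and the unaffected prices $P\in\mathbb R^d$ of the risky assets follow
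$$dZ_t=-BZ_t\,dt+\eta\,dW_t,\qquad dP_t=AZ_t\,dt+\sigma\,dW_t .$$
The constant matrices $A,B,\sigma,\eta$ are arbitrary. Constant drifts can be included through a constant component of $Z$.

Let $\Pi$ be the orthogonal projection onto $\ker\eta$. Then $\Sigma=\sigma\Pi\sigma^\top$ is the covariance of the price shocks that are not spanned by the signal shocks. We write $|x|_\Sigma^2=x\cdot\Sigma x$. For one asset and one signal with nonzero volatilities, $\Sigma>0$ means that their shocks are not perfectly correlated.

### 2.2 Agents

Agent $n\in\{1,\dots,N\}$ holds $x^n_t\in\mathbb R^d$ and trades at the rate $u^n_t=\dot x^n_t$. Set $X=\sum_nx^n$ and $U=\sum_nu^n$. Trades are executed at $P_t+\Lambda U_t$, where $\Lambda$ is symmetric and positive definite.

Starting at time $t$, agent $n$ maximizes the certainty equivalent
$$J^n=-\frac1{\gamma_n}\log\mathbb E\big[e^{-\gamma_nG^n}\big],\qquad G^n=\int_t^Tx^n_s\cdot dP_s-\int_t^Tu^n_s\cdot\Lambda U_s\,ds,$$
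where $\gamma_n>0$. The aggregate risk aversion and the shares of risk tolerance are given by
$$\frac1\gamma=\sum_n\frac1{\gamma_n},\qquad w_n=\frac{\gamma}{\gamma_n},\qquad\varepsilon=\max_nw_n .$$
The usual mean-field scaling has $N$ agents with risk aversion $\gamma$ and impact $\Lambda/N$. After dividing positions by $N$, it is the case $w_n=1/N$.

A trading rate is *admissible* if it is progressively measurable and bounded at each time $s$ by a fixed multiple of $1+\sup_{\tau\le s}|W_\tau|$. This covers the rates generated by feedback rules of linear growth, including path-dependent ones.

### 2.3 Nash Equilibrium

The state is $Y=(x^1,\dots,x^N,Z)$. A *linear feedback* is a function of time and state that is linear in the state, with coefficients continuous in time.

**Definition 2.1 (Closed-Loop Equilibrium).** Linear feedbacks $u^1,\dots,u^N$ form a *linear closed-loop equilibrium* if, from every initial time and state, no agent can increase $J^n$ by switching to another admissible rate while the others keep their feedbacks.

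In the limit model, a representative agent takes execution prices as given.

**Definition 2.2 (Mean-Field Equilibrium).** Given a linear feedback $p(t,X,z)$, let $\bar X$ have derivative $\bar U_s=p(s,\bar X_s,Z_s)$. We call $p$ a *linear mean-field equilibrium* if, from every initial time and state, $b=\bar X$ maximizes
$$-\frac1\gamma\log\mathbb E\big[e^{-\gamma G(b)}\big],\qquad G(b)=\int_t^Tb_s\cdot dP_s-\int_t^T\dot b_s\cdot\Lambda\bar U_s\,ds,$$
among positions $b$ with $b_t=\bar X_t$ and admissible $\dot b$. The maximum is denoted by $\bar J$.

## 3 Main Results

**Theorem 3.1 (Closed-Loop Equilibrium).** For all values of the parameters in Section 2, there is exactly one linear closed-loop equilibrium.

Uniqueness holds without any symmetry assumption. The feedbacks are given by the system (5.1)–(5.2) below.

**Theorem 3.2 (Mean-Field Limit).**

(i) There is exactly one linear mean-field equilibrium.

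(ii) Start both equilibria at time zero, with $x^n_0=w_nX_0$ and $\bar X_0=X_0$. Then
$$\mathbb E\int_0^T\Big(|U_t-\bar U_t|^2+\sum_nw_n\Big|\frac{x^n_t}{w_n}-\bar X_t\Big|_\Sigma^2\Big)dt\le C\varepsilon\,(1+|X_0|^2+|Z_0|^2),\tag{3.1}$$
$$\sum_n|J^n-w_n\bar J|\le C\sqrt\varepsilon\,(1+|X_0|^2+|Z_0|^2).\tag{3.2}$$
The constant $C$ depends only on $T,A,B,\sigma,\eta,\Lambda$ and $\gamma$.

(iii) Suppose only that $|x^n_0|\le Rw_n$ for all $n$, $|Z_0|\le R$ and $\bar X_0=X_0$. Then the left side of (3.1) is at most $C(1+R^2)\varepsilon^{1/4}$.

Proposition 4.1 shows that neither exponent in (ii) can be improved.

For the infinite-horizon model, let $r>0$ be the interest rate and read $P$ as cumulative excess gains. Agent $n$ chooses a trading rate, admissible on bounded intervals, and a progressively measurable, locally integrable consumption rate $c$. The agent's wealth and objective are
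$$d\mathcal W_t=(r\mathcal W_t-c_t-u^n_t\cdot\Lambda U_t)\,dt+x^n_t\cdot dP_t,\qquad-\mathbb E\int_0^\infty e^{-\rho_nt-\gamma_nc_t/r}\,dt,$$
with $\rho_n>0$.

**Theorem 3.3 (Infinite Horizon).** Suppose that $\Sigma$ is positive definite and the eigenvalues of $B$ have nonnegative real parts. Then there are time-independent linear feedbacks $u^n$, quadratic forms $V^n$ and constants $k_n$ with the following properties from every initial state and wealth. First, $\mathbb E\int_0^\infty e^{-rt}|Y_t|^2dt<\infty$. Second, given the others' feedbacks, the plan consisting of $u^n$ and $c=r(\mathcal W+V^n(Y)+k_n)$ satisfies
$$\liminf_{t\to\infty}\mathbb E\big[e^{-\rho_nt-\gamma_n(\mathcal W_t+V^n(Y_t))}\big]=0\tag{3.3}$$
and is optimal among all plans that do. If all $\gamma_n$ are equal, the feedbacks can be chosen symmetric.

**Remark 3.4.** As in Wang (1993), the transversality condition (3.3) involves the value function. The proof shows that $V^n$ dominates the value of holding $x^n$ forever. Hence every plan that satisfies (3.3) with this buy-and-hold value in place of $V^n$ is among the competitors.

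## 4 Comparison to Other Models

### 4.1 Inventory Costs

With a running cost $\frac{\gamma_n}2|\sigma^\top x^n|^2$ in place of exponential utility, the equilibrium equations are those of Section 5 with $\eta$ set to zero. The volatility of the signals then has no effect on the feedbacks. With exponential utility, the representative agent faces the execution-price volatility $\sigma+\Lambda(\partial_zp)\eta$. The second term is the risk created by the crowd's reaction to news, which the proxy omits.

### 4.2 Open-Loop Competition

The rate in Theorem 3.2(ii) is attained even without a signal.

**Proposition 4.1.** Let $d=1$, $A=0$, $\eta=0$ and $\sigma=\Lambda=\gamma=1$, with $w_n=x^n_0=1/N$. Then $\sqrt N(X_T-\bar X_T)$ and $\sqrt N(\sum_nJ^n-\bar J)$ converge to strictly positive limits as $N\to\infty$.

In this example, the first-order conditions for a deterministic open-loop equilibrium give $(1+1/N)\ddot X=X$ and $\dot X_T=0$. That equilibrium is within $O(1/N)$ of the limit. The gap between closed-loop and open-loop play therefore has exact order $N^{-1/2}$. For large $N$, the competitors' reaction to an agent's trades matters more than the agent's own price impact.

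## 5 Heuristics for the Equilibrium Equations

Replacing $x^n$ by $\Lambda^{1/2}x^n$ and $P$ by $\Lambda^{-1/2}P$ leaves all gains unchanged. We therefore assume $\Lambda=I$ from now on.

We look for certainty equivalents that are, up to a function of time, quadratic forms $V^n(t,y)$ in $y=(x^1,\dots,x^N,z)$. Write $\partial_j$ for the gradient in $x^j$, and set
$$\zeta^n=-\gamma_n(\sigma^\top x^n+\eta^\top\partial_zV^n).$$
This is the drift of $W$ under agent $n$'s marginal pricing measure. Dynamic programming leads to
$$u^n+U=\partial_nV^n,\tag{5.1}$$
$$\partial_tV^n+x^n\cdot Az-u^n\cdot U+\sum_ju^j\cdot\partial_jV^n-Bz\cdot\partial_zV^n-\frac{|\zeta^n|^2}{2\gamma_n}=0,\tag{5.2}$$
with $V^n(T,\cdot)=0$. Summing (5.1) gives $U=(N+1)^{-1}\sum_j\partial_jV^j$, which determines each $u^n$. Thus (5.2) is a polynomial ODE for the coefficients of the $V^n$.

In the limit model, the unknowns are a quadratic form $\bar V(t,X,z)$ and the feedback $p$. With $\bar\zeta=-\gamma(\sigma^\top X+\eta^\top\partial_z\bar V)$, the equations are
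$$\partial_t\bar V+X\cdot Az-|p|^2+p\cdot\partial_X\bar V-Bz\cdot\partial_z\bar V-\frac{|\bar\zeta|^2}{2\gamma}=0,\tag{5.3}$$
$$\partial_tp+(\partial_Xp)p+(\partial_zp)(\eta\bar\zeta-Bz)+Az+\sigma\bar\zeta=0,\tag{5.4}$$
with $\bar V=0$ and $p=0$ at time $T$. The first equation evaluates the strategy $p$. The second makes the execution price a martingale under the pricing measure.

To link the two systems, we test the Nash property with a strategy that trades at the rate $p$ while tracking the crowd's position. Roughly speaking, if $U\ne p$, this strategy beats the crowd at fixed execution prices. Most agents can adopt it without moving those prices much, so $U-p$ must be small.

## 6 Proofs

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(t,T)$. Positive constants $c,C$ may change from line to line and depend only on $T,A,B,\sigma,\eta,\gamma$. Set
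$$|y|_w^2=\sum_n\frac{|x^n|^2}{w_n}+|z|^2 .$$
Since $\sum_nw_n=1$, we have $|X|^2+|z|^2\le|y|_w^2$. Equality holds for *balanced* states, those with $x^n=w_nX$ for all $n$.

### 6.1 Proof of Theorem 3.1

Consider the solution of (5.1)–(5.2) on its maximal interval. For one index $n$ and deterministic inputs $v,\zeta\in L^2(t,T)$, let the path $y$ solve
$$\dot x^n=u^n(s,y)+v,\qquad\dot x^j=u^j(s,y)\quad(j\ne n),\qquad\dot z=-Bz+\eta\zeta.\tag{6.1}$$
The path is called *free* if $v=0$ and $\zeta=0$.

**Lemma 6.1.** Along (6.1),
$$\mathcal J^n:=\langle x^n,Az+\sigma\zeta\rangle-\langle\dot x^n,\dot X\rangle+\frac{\|\zeta\|^2}{2\gamma_n}=V^n(t,y_t)-\|v\|^2+\frac{\|\zeta-\zeta^n(\cdot,y)\|^2}{2\gamma_n}.\tag{6.2}$$

*Proof.* By (5.2), the integrand of $\mathcal J^n$ plus $\frac d{ds}V^n(s,y_s)$ equals
$$v\cdot(\partial_nV^n-u^n-U)-|v|^2+\frac{|\zeta|^2-2\zeta\cdot\zeta^n+|\zeta^n|^2}{2\gamma_n}.$$
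The first term vanishes by (5.1). Now integrate. ∎

**Lemma 6.2.** The solution exists on $[0,T]$ and satisfies
$$V^n(t,y)\ge-C\Big(\frac{|x^n|^2}{w_n}+w_n|z|^2\Big),\qquad\sum_n|V^n(t,y)|\le C|y|_w^2.\tag{6.3}$$
Along the free path from $(t,y)$,
$$\|\dot X\|+\sup_s\,(|X_s|+|z_s|)\le C|y|_w.\tag{6.4}$$

*Proof.* Choose $v=-u^n(s,y_s)$ and $\zeta=\zeta^n(s,y_s)$, which turns (6.1) into a linear ODE. Then $x^n$ is constant, and (6.2) gives
$$V^n(t,y)\ge\mathcal J^n\ge-C|x^n|(|z|+\|\zeta\|)+\frac{w_n}{2\gamma}\|\zeta\|^2 .$$
Young's inequality yields the first bound in (6.3).

Along the free path, (6.2) gives $V^n\le\mathcal J^n$ for every $n$. Summing and using $|X_s|\le|X_t|+\sqrt T\|\dot X\|$, we obtain
$$\sum_nV^n(t,y)\le\langle X,Az\rangle-\|\dot X\|^2\le C|y|_w^2-\tfrac12\|\dot X\|^2 .$$
Together with the lower bounds, this proves (6.4) and the second bound in (6.3). In particular, the coefficients of the $V^n$ cannot blow up. ∎

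*Proof of Theorem 3.1.* Let agent $n$ use an admissible rate, written as $u^n(s,Y_s)+v_s$. Denote the columns of $\eta$ by $\eta_i$, and set
$$j^n=V^n(t,y)+\int_t^T\sum_iV^n\big(s,(0,\eta_i)\big)\,ds.\tag{6.5}$$
The integrand is the second-order term in Itô's formula. The computation in Lemma 6.1 therefore gives
$$e^{-\gamma_nG^n}=e^{-\gamma_nj^n}\,\mathcal E\Big(\int_t^\cdot\zeta^n(s,Y_s)\cdot dW_s\Big)_T\,e^{\gamma_n\|v\|^2}.\tag{6.6}$$
By Gronwall's lemma, $|Y_s|$ is bounded by a multiple of $1+\sup_{\tau\le s}|W_\tau|$. The stochastic exponential of an integrand with this growth is a martingale (Beneš' criterion; Karatzas and Shreve, 1991, Corollary 3.5.16). Hence $J^n\le j^n$, with equality exactly when $v=0$ almost everywhere. This proves existence.

Now take any linear closed-loop equilibrium. For each $n$, fix the others' feedbacks and solve (5.1)–(5.2) for that index alone. This Riccati equation has a solution on a maximal interval $I_n\ni T$. Formula (6.6) uses only the equations with index $n$, so it holds for $t\in I_n$.

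Optimality from every initial state, together with continuity, shows that agent $n$'s equilibrium feedback satisfies (5.1) on $I_n$. On the smallest of the intervals $I_n$, the $N$ solutions thus solve the coupled system. They agree there with the bounded solution of Lemma 6.2. By maximality, that interval is $[0,T]$. ∎

### 6.2 Proof of Theorem 3.2(i)

Consider the solution of (5.3)–(5.4) on its maximal interval. Let $X$ and $b$ be deterministic paths with square-integrable derivatives, and let $\dot z=-Bz+\eta\zeta$. Define
$$\delta=\dot X-p,\qquad h=\zeta-\bar\zeta,\qquad\pi=\partial_X\bar V-2p,\qquad\tilde\sigma=\sigma+(\partial_zp)\eta,$$
with all functions evaluated at $(s,X_s,z_s)$. The payoff of a price taker is
$$\mathcal P(b)=\langle b,Az+\sigma\zeta\rangle-\langle\dot b,\dot X\rangle+\frac{\|\zeta\|^2}{2\gamma}.$$

**Lemma 6.3.** With $g=b-X$,
$$\mathcal P(X)=\bar V(t,X_t,z_t)+\frac{\|h\|^2}{2\gamma}+\langle\delta,\pi\rangle-\|\delta\|^2,\tag{6.7}$$
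$$\mathcal P(b)-\mathcal P(X)=g_t\cdot p(t,X_t,z_t)+\langle g,\tilde\sigma h+(\partial_Xp)\delta\rangle-\langle\dot g,\delta\rangle.\tag{6.8}$$

*Proof.* Identity (6.7) follows from (5.3) as in Lemma 6.1. The left side of (6.8) is $\langle g,Az+\sigma\zeta\rangle-\langle\dot g,p+\delta\rangle$. Integrate $\langle\dot g,p\rangle$ by parts, using that $p$ vanishes at $T$ and that, by (5.4),
$$\frac d{ds}p(s,X_s,z_s)=-Az-\sigma\zeta+\tilde\sigma h+(\partial_Xp)\delta.\qquad∎$$

*Global solvability.* Taking $\delta=0$ and $\zeta=0$ in (6.7) gives $\bar V\le C(|X|^2+|z|^2)$, as in Lemma 6.2. Taking $\delta=0$, $h=0$ and a constant $b=x$ gives
$$\bar V+(x-X)\cdot p=\mathcal P(x)\ge-C(|x|^2+|z|^2)\qquad\text{for all }x.$$
The choice $x=X$ bounds $\bar V$ from below. The choice $x=X-p/(4C)$ then bounds $|p|^2$ by a constant multiple of $|X|^2+|z|^2$. The solution therefore exists on $[0,T]$.

*Optimality.* As in (6.6), $e^{-\gamma G(\bar X)}$ is a constant multiple of $\mathcal E(\int\bar\zeta\cdot dW)_T$. The certainty equivalent of $\bar X$ is given by (6.5) with $\bar V$ in place of $V^n$.

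Let $Q$ be the measure with this density. Under $Q$, the process $(W,\bar X,Z)$ is Gaussian, and $P+\bar U$ is a martingale by (5.4). For admissible $b$, integration by parts gives
$$G(b)-G(\bar X)=\int_t^T(b-\bar X)\cdot d(P+\bar U),$$
which has $Q$-mean zero. Jensen's inequality under $Q$ shows that $\bar X$ is optimal.

*Uniqueness.* Let $p$ be any linear mean-field equilibrium. Solve (5.3) for this $p$ on its maximal interval, and define $Q$ as above. For a deterministic $C^1$ function $g$ with $g_t=0$, the variable
$$G(\bar X+g)-G(\bar X)=\int_t^T\dot g_s\cdot(P_T-P_s-\bar U_s)\,ds$$
is Gaussian under $Q$. Optimality against all multiples of $g$ forces its mean to vanish. Hence
$$p(t,X,z)=\mathbb E_Q[P_T-P_t]=\mathbb E_Q\int_t^T(AZ_s+\sigma\bar\zeta_s)\,ds .$$
Differentiating along the linear ODE for the $Q$-mean of $(\bar X,Z)$ gives (5.4). So $(\bar V,p)$ agrees with the global solution, and the maximal interval is $[0,T]$. ∎

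### 6.3 Proof of Theorem 3.2(ii) and (iii)

We first show that few agents can move the crowd.

**Lemma 6.4 (Influence).** There are numbers $\kappa_n\ge0$ with $\sum_nw_n\kappa_n^2\le C$ and the following property. Let two solutions of (6.1) have the same initial time, initial state and $\zeta$. Suppose that agent $n$ has input $v$ in the first and input $0$ in the second. Then their aggregate positions $\tilde X$ and $X$ satisfy
$$\|\tilde X-X\|^2+|\tilde X_T-X_T|^2\le\kappa_n^2\|v\|^2 .$$

*Proof.* Let $H_n(s,\tau)$ be the derivative of $X_s$ with respect to $x^n_\tau$ along free paths. By (6.4),
$$\Big|\sum_nH_n(s,\tau)x^n\Big|\le C\Big(\sum_n\frac{|x^n|^2}{w_n}\Big)^{1/2}.$$
For a unit vector $f$, insert $x^n=w_nH_n^\top f$ and take the inner product with $f$. This gives $\sum_nw_n|H_n^\top f|^2\le C$. Summing over a basis of $\mathbb R^d$ yields $\sum_nw_n|H_n(s,\tau)|^2\le C$ in the Frobenius norm.

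By variation of constants, $\tilde X_s-X_s=\int_t^sH_n(s,\tau)v_\tau\,d\tau$. The claim follows from the Cauchy–Schwarz inequality with
$$\kappa_n^2=\int_0^T\!\!\int_0^s|H_n(s,\tau)|^2\,d\tau\,ds+\int_0^T|H_n(T,\tau)|^2\,d\tau.\qquad∎$$

Fix $t$ and an initial state with $|y|_w\le1$, and abbreviate $V^n=V^n(t,y)$. Unless stated otherwise, paths now solve (6.1) with $v=0$ and are regarded as affine functions of $\zeta$. Put $a^n=x^n-w_nX$. We measure the distance from the limit model by
$$D(\zeta)^2=\|\delta\|^2+\sum_n\frac{\|\Pi\sigma^\top a^n\|^2}{w_n}.$$

**Lemma 6.5 (Risk Sharing).** For every $\zeta$,
$$\sum_nV^n\le\mathcal P(X)-\frac\gamma2\sum_n\frac{\|\Pi\sigma^\top a^n\|^2}{w_n}.$$
In particular, $D(0)\le C$.

*Proof.* Let $\nu^n=-\gamma_n\Pi\sigma^\top a^n$. Since $\eta\nu^n=0$, the inputs $\zeta$ and $\zeta+\nu^n$ generate the same path. By (6.2),
$$V^n\le\mathcal J^n(\zeta+\nu^n)=\mathcal J^n(\zeta)+w_n\langle\sigma^\top X+\zeta/\gamma,\nu^n\rangle-\frac{\gamma_n}2\|\Pi\sigma^\top a^n\|^2 .$$
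Sum over $n$, using $\sum_nw_n\nu^n=0$ and $\sum_n\mathcal J^n(\zeta)=\mathcal P(X)$. The bound on $D(0)$ then follows from (6.3) and (6.4). ∎

Let $e(t)$ be the supremum of $D(0)$ over balanced initial states at time $t$ with $|y|_w\le1$. This function is continuous and bounded by $C$. Set
$$\bar e^2=\int_t^Te(s)^2\,ds.$$
Our aim is the inequality $e(t)^2\le C(\varepsilon+\bar e^2)$.

We use a prime for the change in a path when $\zeta$ is increased by $\theta$. This change is a superposition of free paths, started at times $\tau$ from the balanced states $(0,\eta\theta_\tau)$. Hence (6.4) and Minkowski's inequality give
$$|X'_s|+|z'_s|\le C\int_t^s|\theta|,\qquad\|\delta'\|+|D(\zeta+\theta)-D(\zeta)|\le C\bar e\,\|\theta\|.\tag{6.9}$$
Moreover, $h'=\theta-\bar\zeta(\cdot,X',z')$ is a Volterra equation of the second kind for $\theta$, with kernel bounded by $C$. So $\theta\mapsto h'$ is a bijection of $L^2$, and Gronwall's lemma gives
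$$c\|\theta\|\le\|h'\|\le C\|\theta\|,\qquad|\pi'_s|\le C\int_t^s|h'|.\tag{6.10}$$

We now define the tracking strategy. For a constant $L>0$ to be chosen, let
$$K_s=e^{L(T-s)},\qquad\dot g=-\delta-Kg,\qquad g_t=0,\qquad b=X+g .$$
Then $\dot b=p(s,X,z)-K(b-X)$. Although we have no uniform bound on $\ddot X$, this formula and (6.4), (6.9) give
$$|\dot b_T|+\|\ddot b\|\le C(1+\|\zeta\|),\tag{6.11}$$
with $C$ depending on $L$. By (6.8), the payoff of $b$ is
$$\Psi(\zeta):=\mathcal P(b)=\mathcal P(X)+\Gamma(\zeta),\qquad\Gamma=\langle g,\tilde\sigma h+(\partial_Xp)\delta\rangle-\langle\dot g,\delta\rangle .$$

**Lemma 6.6 (Gain from Tracking).** There are constants $L,e_0>0$ such that the following holds whenever $\bar e\le e_0$. The function $\Psi$ attains its minimum $\Psi_*$ at some $\zeta^*$, and
$$\|\zeta^*\|+|\Psi_*|\le C,\qquad\Psi(\zeta)\ge\Psi_*+c\|\zeta-\zeta^*\|^2.\tag{6.12}$$
At $\zeta^*$, we have $\Gamma\ge c\|\delta\|^2-C\bar e^2$.

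*Proof.* In this proof, $c$ and $C$ may depend on $L$, whereas $C_0$ denotes constants that do not.

By (6.9), $\|\delta'\|+\|g'\|+\|\dot g'\|\le C\bar e\|\theta\|$. By (6.7), the quadratic part of $\Psi$ is $\|h'\|^2/(2\gamma)$ plus terms that contain one of these three factors. By (6.10), it is at least $(c-C\bar e)\|\theta\|^2$. The constant and linear parts of $\Psi$ are bounded by $C$. This proves (6.12) for small $e_0$.

The first-order condition at $\zeta^*$ gives, for all $\theta$,
$$\Big|\frac1\gamma\langle h,h'\rangle+\langle\delta,\pi'\rangle+\langle g,\tilde\sigma h'\rangle\Big|\le C\bar e\|\theta\|,$$
because each omitted term contains $\delta'$, $g'$ or $\dot g'$. Choose $\theta$ such that $h'=\tilde\sigma^\top g$. Then (6.10) yields
$$\langle g,\tilde\sigma h\rangle\ge-C_0\Big(\|g\|^2+\int_t^T|\delta_s|\int_t^s|g_\tau|\,d\tau\,ds\Big)-C\bar e\|g\| .$$

Let $I=\int_t^TK|g|^2\ge\|g\|^2$. We have $|\delta|\le|\dot g|+K|g|$, and $K_s\le\sqrt{K_sK_\tau}$ for $\tau\le s$. Thus both the double integral and $|\langle g,(\partial_Xp)\delta\rangle|$ are at most $C_0(\|\dot g\|\sqrt I+I)$. On the other hand, $\dot K=-LK$ gives
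$$-\langle\dot g,\delta\rangle=\|\dot g\|^2+\tfrac12|g_T|^2+\tfrac L2I .$$
Altogether,
$$\Gamma\ge\tfrac12\|\dot g\|^2+\big(\tfrac L2-C_0\big)I-C\bar e\sqrt I .$$
Take $L=2C_0+2$, and then choose $e_0$. The claim follows since $\|\delta\|^2\le C(\|\dot g\|^2+I)$. ∎

**Lemma 6.7 (Unilateral Tracking).** If $\bar e\le e_0$ and $y$ is balanced, then
$$V^n\ge w_n\Psi_*-Cw_n^2\kappa_n^2\qquad\text{for all }n.$$

*Proof.* Let agent $n$ hold $w_nb$ while the others keep their feedbacks. Here $b$ is computed from the path without deviation that is driven by the same $\zeta$. The initial position is correct because $y$ is balanced.

Call the resulting path $\tilde y$, and let $v$ be the corresponding input in (6.1). Choose $\zeta_s=\zeta^n(s,\tilde y_s)$. This is possible because the two paths and $g$ then solve a joint linear ODE. By (6.2),
$$V^n=\|v\|^2+w_n\Psi(\zeta)-w_n\big\langle\dot b,\tfrac d{ds}(\tilde X-X)\big\rangle .$$
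Integrate the last term by parts. By (6.11) and Lemma 6.4, its absolute value is at most $Cw_n\kappa_n(1+\|\zeta\|)\|v\|$. Young's inequality and (6.12) give, for some constant $C_1$,
$$V^n\ge w_n\Big(\Psi_*+c\|\zeta-\zeta^*\|^2-C_1w_n\kappa_n^2\big(1+\|\zeta-\zeta^*\|^2\big)\Big).$$
This proves the claim if $C_1w_n\kappa_n^2\le c/2$. Otherwise $w_n\le Cw_n^2\kappa_n^2$, and it suffices to note that $V^n-w_n\Psi_*\ge-Cw_n$ by (6.3) and (6.12). ∎

*Proof of Theorem 3.2(ii).* Let $y$ be balanced and $\bar e\le e_0$. Since $\sum_nw_n^2\kappa_n^2\le C\varepsilon$, Lemmas 6.5–6.7 give
$$\Psi_*-C\varepsilon\le\sum_nV^n\le\Psi_*-cD(\zeta^*)^2+C\bar e^2.\tag{6.13}$$
By (6.9), $D(0)\le D(\zeta^*)+C\bar e$. Therefore
$$e(t)^2\le C\Big(\varepsilon+\int_t^Te(s)^2\,ds\Big).$$
If $\bar e>e_0$, this holds with a larger constant because $e\le C$. Gronwall's lemma now yields $e^2\le C\varepsilon$ on $[0,T]$.

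The stochastic state $Y$ is the free path from $Y_0$ plus stochastic integrals of the free paths from $(0,\eta_i)$. All these initial states are balanced. By the Itô isometry,
$$\mathbb E\int_0^T\Big(|U_s-p(s,X_s,Z_s)|^2+\sum_n\frac{|a^n_s|_\Sigma^2}{w_n}\Big)ds\le e(0)^2|Y_0|_w^2+\sum_i|\eta_i|^2\int_0^Te(s)^2ds.\tag{6.14}$$
The difference $X-\bar X$ starts at zero and has derivative $(\partial_Xp)(X-\bar X)+U-p(s,X,Z)$. A further application of Gronwall's lemma gives (3.1).

For (3.2), it suffices by (6.5) and homogeneity to show that $\sum_n|V^n-w_n\bar V|\le C\sqrt\varepsilon$ at balanced states with $|y|_w\le1$. By (6.3), we may assume that $\varepsilon$ is small enough to ensure $\bar e\le e_0$. Lemma 6.7 and the upper bound in (6.13) give
$$\sum_n|V^n-w_n\Psi_*|\le C\varepsilon .$$
For $\|\zeta\|\le C$, we have $\|\delta\|\le C\sqrt\varepsilon$. By (6.7) and the definition of $\Gamma$, it follows that
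$$\Big|\Psi(\zeta)-\bar V-\frac{\|h\|^2}{2\gamma}\Big|\le C\sqrt\varepsilon .$$
Apply this to $\zeta^*$ and to the input for which $h=0$, which is bounded by (6.10). We obtain $|\Psi_*-\bar V|\le C\sqrt\varepsilon$, as required. ∎

*Proof of Theorem 3.2(iii).* Only the contribution of the initial state to (6.14) changes. By homogeneity, we must show that $D(0)^2\le C\varepsilon^{1/4}$ when $t=0$, $|y|_w\le1$ and $|x^n|\le w_n$. We know that $\bar e\le C\sqrt\varepsilon$, and by Lemma 6.5 we may assume $\bar e\le e_0$. The upper bound in (6.13) does not require a balanced state, so only Lemma 6.7 needs to be adapted.

Let agent $n$ hold $w_nb+a^n_0\phi$, where $\phi_s=e^{-\omega s}$ and $\omega\ge1$. This adds $a^n_0\cdot\ell(\zeta)$ to the payoff at fixed prices, where
$$\ell(\zeta)=\int_0^T\big(\phi\,(Az+\sigma\zeta)-\dot\phi\,\dot X\big)ds .$$
Writing $\dot X=p+\delta$ and using (6.9), we find
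$$|\ell(\zeta^*)|\le C\sqrt\omega,\qquad|\ell(\zeta)-\ell(\zeta^*)|\le C\big(\omega^{-1/2}+\sqrt{\omega\varepsilon}\big)\|\zeta-\zeta^*\| .$$
The term containing $\tilde X-X$ is now at most $Cw_n\kappa_n(\omega^{3/2}+\|\zeta\|)\|v\|$. Since $|a^n_0|\le2w_n$, the same two cases as in Lemma 6.7 give
$$V^n\ge w_n\Psi_*+a^n_0\cdot\ell(\zeta^*)-Cw_n(\omega^{-1}+\omega\varepsilon)-Cw_n^2\kappa_n^2\omega^3 .$$
Sum over $n$, use $\sum_na^n_0=0$, and take $\omega=\varepsilon^{-1/4}$. Then (6.13) holds with $\varepsilon^{1/4}$ in place of $\varepsilon$, which proves the claim. ∎

## Appendix A: Technical Proofs

### A.1 Proof of Proposition 4.1

Here $\varepsilon=1/N$. Insert $V^n=-\frac\alpha2(a^n)^2-\beta a^nX-\varepsilon\chi X^2$ into (5.1)–(5.2). This gives $U=-MX$ with
$$M=\beta+\frac{2\varepsilon}{1+\varepsilon}(\chi-\beta).$$
With primes now denoting derivatives in the time to go $\tau=T-t$,
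$$\alpha'=N-2\big((1-\varepsilon)\alpha+\beta\big)\alpha,\qquad\beta'=1-\beta^2+\frac{2\varepsilon(1-\varepsilon)}{1+\varepsilon}\,\alpha(\chi-\beta),\qquad\chi'=\tfrac12+M^2-2M\chi .$$
All three functions start at zero. In the limit model, $p=-\bar MX$ and $\bar V=-\bar\chi X^2$, where $\bar M=\tanh\tau$ and $\bar\chi$ solves the last equation with $\bar M$ in place of $M$. Since
$$(\bar\chi-\bar M)'=-\tfrac12-2\bar M(\bar\chi-\bar M),$$
we have $\bar\chi<\bar M$ for $\tau>0$.

The equations show that $\alpha,\chi\ge0$, and then that $\beta\ge0$. By (6.3), $\chi$ is bounded uniformly in $N$. So is $\beta$, because $\beta'\le1$ whenever $\beta\ge\sup\chi$. Comparison with constant-coefficient Riccati equations shows that $\alpha/\sqrt N$ is bounded and tends to $1/\sqrt2$ for $\tau>0$. Hence $\beta,M\to\bar M$ and $\chi\to\bar\chi$ uniformly.

Now subtract the limiting equations and apply dominated convergence. The functions $\sqrt N(M-\bar M)$ and $\sqrt N(\chi-\bar\chi)$ converge uniformly to the solutions of
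$$R'=-2\bar MR+\sqrt2(\bar\chi-\bar M),\qquad S'=-2\bar MS+2R(\bar M-\bar\chi),\qquad R(0)=S(0)=0 .$$
Both are strictly negative for $\tau>0$. The proposition follows from $X_T=\exp(-\int_0^TM)$ and $\sum_nJ^n=-\chi(T)$. ∎

### A.2 Proof of Theorem 3.3

Constants may now depend on all parameters. We solve (5.1)–(5.2) with $-rV^n$ in place of $\partial_tV^n$.

Call a matrix $F$ *stable* if its eigenvalues have real parts below $r/2$. For a quadratic form $q$, set $\mathcal L_Fq=\nabla q\cdot Fy-rq$. If $F$ is stable and $\mathcal L_Fq\le0$, then $q\ge0$. Moreover, the Hermitian extension of $\mathcal L_Fq$ vanishes on every eigenvector whose eigenvalue has real part $r/2$.

*A priori bounds.* Replace $(A,\sigma)$ by $(\mu^2A,\mu\sigma)$, where $\mu\in(0,1]$, and let $V=(V^n)$ be a solution. Let $F$ be the matrix of the free dynamics (6.1). Let $F_n$ be the matrix obtained with $v=-u^n$ and $\zeta=\zeta^n$.

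Let $q(z)$ be the quadratic form that solves $rq+Bz\cdot\nabla q=|z|^2$. Sum the equations (5.2) and use $|\zeta^n|\ge\gamma_n\mu|x^n|_\Sigma$. For large $C$, this gives
$$\mathcal L_F\Big(C\mu^2q-\sum_nV^n\Big)\le-c\mu^2|y|^2 .$$
So $F$ has no eigenvalue with real part $r/2$. If $F$ is stable, then $\sum_nV^n\le C\mu^2q$.

Next, put $H=\mu^2A(rI+B)^{-1}$ and define the buy-and-hold value by
$$\zeta^n_0=-\gamma_n(\mu\sigma+H\eta)^\top x^n,\qquad V^n_0=x^n\cdot Hz-\frac{|\zeta^n_0|^2}{2r\gamma_n}.$$
Complete the square as in Lemma 6.1 for both $V^n$ and $V^n_0$, and subtract. The result is
$$\mathcal L_{F_n}(V^n-V^n_0)=-|u^n|^2-\frac{|\zeta^n-\zeta^n_0|^2}{2\gamma_n}.$$
Thus $V^n\ge V^n_0$ if $F_n$ is stable.

Suppose that $F_ny=\lambda y$ with $y\ne0$ and $\operatorname{Re}\lambda=r/2$. Then $x^n=0$, because $F_n$ keeps $x^n$ constant. The last display gives $u^n(y)=0$ and $\zeta^n(y)=\zeta^n_0(y)=0$. Hence $Fy=\lambda y$, which we have excluded.

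*Existence.* Let $\mathcal O$ be the open set of pairs $(\mu,V)$ for which $F,F_1,\dots,F_N$ are all stable. We have shown that no solution with $\mu>0$ lies on its boundary, and that solutions in $\mathcal O$ satisfy $|V|\le C\mu^2$.

The point $(0,0)$ belongs to $\mathcal O$ and solves the system. The derivative in $V$ there is the invertible map $V^n\mapsto-rV^n-Bz\cdot\partial_zV^n$. For small $\mu>0$, the implicit function theorem and the bound on $|V|$ therefore give exactly one solution in $\mathcal O$, and it is nondegenerate. By homotopy invariance, the Brouwer degree is $\pm1$ for all $\mu\in(0,1]$. So there is a solution in $\mathcal O$ for $\mu=1$.

If the $\gamma_n$ are equal, the same argument applies in the subspace of permutation-symmetric families $V$. Stability of $F$ gives the stated integrability of $Y$.

*Verification.* Define $k_n$ by $\gamma_n\big(rk_n-\sum_iV^n(0,\eta_i)\big)=\rho_n-r$. For any plan with trading rate $u^n(Y)+v$, set
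$$\hat{\mathcal W}=\mathcal W+V^n(Y)+k_n,\qquad\xi=\gamma_n(c/r-\hat{\mathcal W}),\qquad\Theta_t=\exp\int_0^t\big(r(\xi-1)+\gamma_n|v|^2\big)ds .$$
Itô's formula gives
$$e^{-\rho_nt-\gamma_n\hat{\mathcal W}_t}=e^{-\gamma_n\hat{\mathcal W}_0}\,\mathcal E\Big(\int_0^\cdot\zeta^n\cdot dW\Big)_t\,\Theta_t .$$
Since $e^{-\xi}\ge1-\xi$, we have $r\int_0^t\Theta e^{-\xi}ds+\Theta_t\ge1$ pathwise. The stochastic exponential is a martingale, as in (6.6). Therefore
$$r\,\mathbb E\int_0^te^{-\rho_ns-\gamma_nc_s/r}ds+\mathbb E\big[e^{-\rho_nt-\gamma_n\hat{\mathcal W}_t}\big]\ge e^{-\gamma_n\hat{\mathcal W}_0}.$$
Under (3.3), the objective is thus at most $-e^{-\gamma_n\hat{\mathcal W}_0}/r$. The proposed plan has $v=0$, $\xi=0$ and $\Theta_t=e^{-rt}$. It satisfies (3.3) and attains this bound. ∎
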